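# Asymptotically Efficient Estimation of the Mass of a Region in Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Wicksell problem is the radially symmetric case of estimating the mass of a given region from Poisson observations of an X-ray transform. We find the locally asymptotically minimax quadratic risk of the general problem, in any dimension $d\ge2$, for every region of finite perimeter lying strictly inside the field of view. It equals $n^{-1}\log n$ times an explicit weighted perimeter and is attained by a weighted least squares estimator. Finite perimeter is also necessary for this rate. The exact constant is found as well for integrated squared losses over a smooth nested family of regions. The transform is assumed to be known, to have smooth weights, and to satisfy injectivity and visibility conditions. The image ranges over a small Hölder (or uniform) neighborhood of an image that is bounded away from zero and has Hölder continuous projections.

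## 1. INTRODUCTION

In emission tomography, the density $f$ of a tracer in an opaque body is studied by recording the lines along which photons leave the body [1]. Often the quantity of interest is not the image but the mass $\int_Af$ of a prescribed region $A$, such as an organ or a tumor [2].

Suppose that $f(x)=F'(|x|^2)/\pi$, $x\in\mathbb R^2$. Then the mass of the disc $|x|^2\le v$ is $F(v)$, and the integral of $f$ over a line at distance $|y|$ from the origin is $\pi^{-1}\int_{y^2}^\infty(v-y^2)^{-1/2}dF(v)$. This is the equation of the Wicksell problem [3]. There the quadratic risk has order $n^{-1}\log n$ [4], and the exact constants are known both at a point [5, 6] and in $\mathbf L_2$, the latter by Golubev and Enikeeva [7]. Our aim is to find the exact constant when neither the image nor the region has any symmetry.

Let $B$ be the closed unit ball in $\mathbb R^d$, $d\ge2$, and let $f\ge0$ vanish outside $B$. An observation is a point $z=(\theta,y,k)$. It consists of an oriented line $\{y+t\theta\}$, with $|\theta|=1$ and $y\perp\theta$, and a channel number $k\in\{1,\dots,K\}$. Denote by $Z$ the set of such points with $|y|\le1$, endowed with the measure $d\theta\,dy$ in each channel. Let $z(x,\theta,k)$ be the point whose line passes through $x$. Put

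$$
Wf(z)=\int_{-\infty}^\infty w_k(y+t\theta,\theta)f(y+t\theta)\,dt,\qquad \lambda_f=s\,(b+Wf). \tag{1}
$$

We observe a Poisson process on $Z$ with intensity $n\lambda_f$, where $n\to\infty$. The weights $w_k$, the sensitivity $s$, and the background $b$ are known. The following conditions are assumed throughout.

- **(A1)** The $w_k$ are positive and infinitely differentiable. The functions $s$ and $b$ are nonnegative and Hölder continuous with some exponent.
- **(A2)** For every $x\in B$ and every unit vector $\nu$, there are $\theta\perp\nu$ and $k$ such that $s(z(x,\theta,k))>0$.
- **(A3)** If $f\in C^\infty(\mathbb R^d)$ vanishes outside $B$ and $sWf=0$, then $f=0$.

Positron emission tomography (PET) corresponds to $K=1$ and $w_1=1$. Time-of-flight PET corresponds to $\sum_kw_k=1$. In both cases, (A2) and (A3) hold if $s>0$ for all lines with directions in a set that meets every great subsphere. This is Orlov's condition, and (A3) follows from the Fourier slice theorem [8]. Single photon tomography corresponds to $w_1=\exp(-\int_0^\infty m(x+t\theta)dt)$ with a known attenuation $m\in C_0^\infty$. For $s>0$, condition (A3) then follows from [9].

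We estimate the functional

$$
T(f)=\int u(x)f(x)\,dx,
$$

where $u$ is bounded and has compact support in the interior of $B$. The main case is $u=\mathbf 1_A$.

Rates and constants for reconstructing $f$ itself are studied in [10, 11]. For smooth $u$ the risk has order $n^{-1}$; an efficiency theory in Gaussian noise is given in [12]. Bickel and Ritov [13] showed that the parametric rate can fail for bounded $u$, including indicators, in planar PET. In the imaging literature, variances are approximated by treating the Fisher information as locally shift-invariant [14]. We know of no earlier exact minimax constant for the mass of a general region.

For $\beta>0$, let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta$ on $B$. Let $\|\cdot\|_0$ be the supremum norm, so that no smoothness is imposed when $\beta=0$. Fix a known $\beta\ge0$ and an image $f_0$ such that

$$
\|f_0\|_\beta<\infty,\qquad \inf_Bf_0>0,\qquad Wf_0\ \text{is Hölder continuous on } Z. \tag{2}
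$$

The last requirement holds automatically if $\beta>0$. The local minimax risk is

$$
r_n(\varepsilon)=\inf_{\widetilde T}\ \sup_{\|f-f_0\|_\beta\le\varepsilon}\mathbf E_f[\widetilde T-T(f)]^2,
$$

where the infimum is over all estimators and $\varepsilon>0$ is small.

Our estimator does not use $f_0$. Take $\varphi\in C_0^\infty(\mathbb R^d)$ with integral 1 and with zero moments of orders $1,\dots,\lceil\beta\rceil+1$. Put $u_h=u*h^{-d}\varphi(\cdot/h)$ and

$$
\Psi_h=\Big\{\psi\in\mathbf L_2(Z):\ \int\psi\,s\,Wf=\int u_hf\ \text{ for all } f\in\mathbf L_2(B)\Big\}.
$$

Set $h=n^{-1/(2\beta+2)}$, $\alpha=1/\log n$, and $n'=(1-\alpha)n$. Assign each observation, independently and with probability $\alpha$, to a pilot sample. Denote the remaining observations by $z_i$.

Divide $Z$ into cells of measure $\asymp n^{-1/4}$ and diameter $O(n^{-c})$ for some $c>0$. On each cell, let $\bar\lambda$ be the number of pilot points divided by $\alpha n$ times the measure of the cell. Put $\widehat\lambda=\min(\bar\lambda,\log n)+\alpha$ and

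$$
\widehat\psi=\arg\min_{\psi\in\Psi_h}\int\psi^2\widehat\lambda,\qquad
\widehat T=\frac1{n'}\sum_i\widehat\psi(z_i)-\int\widehat\psi\,s\,b. \tag{3}
$$

This is the weighted least squares estimator of $\int u_hf$. The set $\Psi_h$ is nonempty by Lemma 1 below.

## 2. MAIN RESULTS

Put $\lambda_0=\lambda_{f_0}$ and $q=s/(b+Wf_0)$. For a function $\rho(z)$ and a unit vector $\nu$, define

$$
a_\rho(x,\nu)=\sum_{k=1}^K\ \int_{|\theta|=1,\ \theta\perp\nu}\rho(z(x,\theta,k))\,w_k^2(x,\theta)\,d\theta .
$$

For $d=2$, the integral is a sum over two points. The quantity $a_q(x,\nu)$ is the information carried by the lines tangent at $x$ to a surface with normal $\nu$.

A function $u$ of bounded variation has a jump set $J_u$ with a normal $\nu$ and a jump $[u]$ (see [15]). If $u=\mathbf 1_A$ and $A$ has finite perimeter, then $[u]^2=1$, and $J_u$ is the reduced boundary $\partial^*A$ up to a null set. For a piecewise smooth region this is the ordinary boundary. With $\mathcal H$ denoting the $(d-1)$-dimensional Hausdorff measure, set

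$$
\sigma^2(u)=\frac1{4\pi^2(\beta+1)}\int_{J_u}\frac{[u]^2}{a_q(x,\nu)}\,d\mathcal H(x). \tag{4}
$$

All four theorems assume (A1)–(A3) and (2).

**Theorem 1.** *Let $u$ be a bounded function of bounded variation with compact support in the interior of $B$. Then estimator* (3) *satisfies*

$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup_{\|f-f_0\|_\beta\le\varepsilon}\frac n{\log n}\mathbf E_f[\widehat T-T(f)]^2\le\sigma^2(u).
$$

*For $f=f_0$, the variable $\sqrt{n/\log n}\,[\widehat T-T(f_0)]$ converges in distribution to $\mathcal N(0,\sigma^2(u))$, and $\int\widehat\psi^2\widehat\lambda/\log n\to\sigma^2(u)$ in probability.*

No estimator does better.

**Theorem 2.** *Under the conditions of Theorem* 1,

$$
\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac{n\,r_n(\varepsilon)}{\log n}
=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{n\,r_n(\varepsilon)}{\log n}=\sigma^2(u).
$$

The class of regions covered by these theorems cannot be enlarged.

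**Theorem 3.** *Let $u=\mathbf 1_A$, where $A$ is a Borel set of positive volume whose closure lies in the interior of $B$. Fix a sufficiently small $\varepsilon>0$.*

(a) *We have $r_n(\varepsilon)=O(n^{-1}\log n)$ if and only if $A$ has finite perimeter. The relation $r_n(\varepsilon)=o(n^{-1}\log n)$ never holds.*

(b) *If $\sup_{|e|\le t}\operatorname{vol}(A\triangle(A+e))\asymp t^\gamma$ as $t\to0$, where $0<\gamma<1$, then*
$$r_n(\varepsilon)\asymp n^{-2(\beta+\gamma)/(2\beta+\gamma+1)}.$$

The last theorem is the counterpart of the $\mathbf L_2$ result of [7]. Let $\ell\in C^\infty(B)$, and put $A_t=\{x\in B:\ell(x)\le t\}$ and $F(t)=\int_{A_t}f$.

**Theorem 4.** *Let $t_0<t_1$. Assume that $A_{t_0}\ne\varnothing$, that $A_{t_1}$ lies in the interior of $B$, and that $\nabla\ell\neq0$ on $\{t_0\le\ell\le t_1\}$. Then*

$$
\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac n{\log n}\inf_{\widetilde F}\sup_{\|f-f_0\|_\beta\le\varepsilon}\mathbf E_f\int_{t_0}^{t_1}(\widetilde F-F)^2dt
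=\frac1{4\pi^2(\beta+1)}\int\limits_{t_0\le\ell\le t_1}\frac{|\nabla\ell|\,dx}{a_q(x,\nabla\ell/|\nabla\ell|)},
$$

*where the inner limit may be read as either the upper or the lower limit. The bound is attained by applying* (3) *to each $A_t$.*

*Remark 1.* Estimator (3) is linear in $u$, so the errors for several regions are jointly asymptotically normal. By polarization of (4), the limiting covariance for $A$ and $A'$ is

$$
\frac1{4\pi^2(\beta+1)}\int_{\partial^*A\cap\partial^*A'}\frac{\nu_A\cdot\nu_{A'}}{a_q(x,\nu_A)}\,d\mathcal H .
$$

Thus the errors are asymptotically independent unless the regions share a piece of boundary, however much the regions overlap.

*Remark 2.* Let $K=1$, $w_1=1$, and $s>0$. Let $\omega$ be the measure of the unit sphere in $\mathbb R^{d-1}$, and let $|D|$ be the Fourier multiplier $|\xi|$. Filtered backprojection uses $\psi=W|D|u_h/(2\pi\omega s)$. Its constant is (4) with $1/a_q$ replaced by $a_{1/q}/\omega^2$ (see the Appendix). So it involves the *arithmetic* mean of $1/q$ over the tangent lines, whereas (4) involves the *harmonic* mean.

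Hence filtered backprojection is efficient in the plane, provided that $s$ and $b$ do not depend on the orientation of a line. For $d\ge3$, it is efficient only if $q$ is constant on the tangent lines at almost every point of $J_u$. A one-dimensional prototype of this harmonic mean is formula (59) of [7].

*Remark 3.* The image often jumps across the boundary of the region. Let $u=\mathbf 1_A$, where $A$ has a $C^\infty$ boundary. Replace $\|\cdot\|_\beta$, including in (2), by the sum of the Hölder norms on $A$ and on $B\setminus A$, and keep the requirement that $Wf_0$ be Hölder continuous. Then Theorems 1 and 2 hold with the same constant, after the change of $u_h$ described following Lemma 2.

To compare with [7], take $d=2$, $K=1$, $w_1=1$, $b=0$, $f_0=F'(|x|^2)/\pi$, and $s=|y|/(4R)$, where $R=\int\sqrt v\,dF(v)$. Then $|y|^2$ has the density $g$ of the squared circle radii in the Wicksell problem. For the disc $|x|^2\le v$, formula (4) gives $4\pi^{-2}R^2g(v)/(2\beta+2)$. Since $F$ has smoothness $\beta+1$, integration in $v$ gives the second term of the constant in [7]. This is only a check of the formula, because (A2) fails here at the origin.

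## 3. PROOF OF THEOREM 1

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\mathbf L_2$ inner product and norm, and $\|\cdot\|_{(t)}$ for the norm of the Sobolev space $H^t(\mathbb R^d)$. Constants $C,c>0$ do not depend on $n$, $h$, or $f$. Fix a ball $B'=\{|x|\le r\}$, $r<1$, and a smooth function $\chi$ supported in its interior, with $\chi=1$ near the support of $u$. On $Z'=\{|y|\le r\}$, the function $b+Wf_0$ is bounded away from zero and $q$ is continuous.

We use the following known fact [16]. *If $\rho(z)$ is smooth, then $N_\rho=W^*\rho W$ is a classical pseudodifferential operator of order $-1$ with principal symbol*

$$
2\pi|\xi|^{-1}a_\rho(x,\xi/|\xi|). \tag{5}
$$

We also use the standard calculus of such operators [17]: composition, continuity in Sobolev spaces, elliptic regularity, and Gårding's inequality. The latter states that if $P$ has order $m$ and its principal symbol is positive over $B$, then, for real $v$ supported in $B$,

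$$
\operatorname{Re}\langle Pv,v\rangle\ge c\|v\|_{(m/2)}^2-C\|v\|_{((m-1)/2)}^2. \tag{6}
$$

Taking $\rho=1$ in (5), we get

$$
\|Wv\|\le C\|v\|_{(-1/2)}\qquad\text{for } v \text{ supported in } B. \tag{7}
$$

Finally, let $g\ge0$ be continuous and let $\eta>0$. On a compact set, there is a smooth $\rho\ge0$ with $g-\eta\le\rho\le g$. It is obtained by mollifying $(g-\eta/2)_+$.

**Lemma 1.** *For every $v\in H^{1/2}$, there is $\psi$ such that $\|\psi\|\le C\|v\|_{(1/2)}$ and $\langle\psi,sWf\rangle=\langle v,f\rangle$ for all $f\in\mathbf L_2(B)$.*

**Proof.** By the Riesz theorem, it suffices to show that $\|f\|_{(-1/2)}\le C\|sWf\|$. By (A2), there is a smooth $\rho$ with $0\le\rho\le s^2$ on $Z$ and $a_\rho>0$ over $B$. Then (6) gives

$$
c\|f\|_{(-1/2)}^2\le\|sWf\|^2+C\|f\|_{(-1)}^2 .
$$

Suppose that $\|f_j\|_{(-1/2)}=1$ and $\|sWf_j\|\to0$. A subsequence converges weakly in $H^{-1/2}$, and strongly in $H^{-1}$, to some $f$ supported in $B$. The last inequality shows that $f\ne0$, while (7) shows that $sWf=0$. Hence $N_\rho f=0$, and $f$ is smooth by ellipticity. This contradicts (A3). △

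**Lemma 2.** *Let $\int|u(x+e)-u(x)|dx\le C|e|^\gamma$ for all $e$, where $0<\gamma\le1$. Then, for small $h$,*

$$
|\langle u_h-u,f\rangle|\le Ch^{\beta+\gamma}\|f\|_\beta .
$$

**Proof.** For small $h$, we may replace $f$ by $\chi f$. Let $\Pi_j$, $j\ge0$, be a smooth dyadic decomposition in frequency. Then $\|\Pi_ju\|_{\mathbf L_1}\le C2^{-j\gamma}$ and $\sup|\Pi_j(\chi f)|\le C2^{-j\beta}\|f\|_\beta$. The moment conditions on $\varphi$, the Taylor formula, and Bernstein's inequality give

$$
\|\Pi_j(u_h-u)\|_{\mathbf L_1}\le C2^{-j\gamma}\min\{1,(2^jh)^{\beta+2}\}.
$$

Only neighboring frequency blocks interact in the inner product. Summation over $j$ completes the proof. △

In the rest of this section, $u$ is as in Theorem 1. Then Lemma 2 applies with $\gamma=1$. Apart from this bias bound, we use only that $u_h$ is supported near the support of $u$ and that

$$
\sup|\nabla^mu_h|\le C_mh^{-m}\ \ (m\ge0),\qquad \|u_h-u\|_{\mathbf L_1}\le Ch,\qquad\|\nabla u_h\|_{\mathbf L_1}\le C. \tag{8}
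$$

For Remark 3, take instead $u_h=\Phi(\delta/h)$, where $\delta$ is the signed distance to $\partial A$, positive in $A$. Choose a smooth $\Phi$ such that $\Phi-\mathbf 1_{(0,\infty)}$ has compact support and is orthogonal, on each half-axis separately, to polynomials of degree at most $\beta$. Then (8) holds. The Taylor formula along the normals, applied on each side of $\partial A$, gives the bias $O(h^{\beta+1})$.

Put

$$
S_\rho=\frac1{2\pi^2}\int_{J_u}\frac{[u]^2}{a_\rho(x,\nu)}\,d\mathcal H,
$$

so that $S_q\log h^{-1}=\sigma^2(u)\log n$ for our choice of $h$. The next lemma yields both a nearly optimal estimator and a nearly least favorable perturbation.

**Lemma 3.** *Let $\rho\ge0$ be smooth, with $a_\rho>0$ over $B'$. There are smooth real functions $p_h$ supported in $B'$ with the following properties as $h\to0$.*

(i) *On $B$, the function $N_\rho p_h-u_h$ coincides with a function whose $H^1$ norm is $O(1)$.*

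(ii) *We have $\sup|p_h|\le Ch^{-1}$, $\|p_h\|_\beta\le Ch^{-1-\beta}$, and $\|Wp_h\|^2\le C\log h^{-1}$.*

(iii) *Each of $\langle p_h,u_h\rangle$, $\langle p_h,u\rangle$, and $\int\rho\,(Wp_h)^2$ equals $(S_\rho+o(1))\log h^{-1}$.*

**Proof.** Let $P$ be the operator whose symbol is

$$
\frac{\chi(x)\,|\xi|}{2\pi a_\rho(x,\xi/|\xi|)}
$$

multiplied by a smooth radial cutoff that removes a neighborhood of $\xi=0$. The symbol is real and even in $\xi$, so $p_h=Pu_h$ is real.

Let $\chi_1\in C_0^\infty$ equal 1 on $B$. By (5), the operator $\chi_1N_\rho P-\chi$ has order $-1$. Since $\chi u_h=u_h$ and $\|u_h\|\le C$, this proves (i).

Integration by parts in $\xi$ shows that the part of $\nabla^mP$ with frequencies of order $2^j$ has a kernel bounded by $C2^{j(m+1+d)}(1+2^j|x-x'|)^{-d-1}$. By (8), $\sup|\Pi_ju_h|\le C\min\{1,(2^jh)^{-m-2}\}$. Summing over $j$, we get $\sup|\nabla^mp_h|\le Ch^{-1-m}$ for every $m\ge0$. Interpolation gives the Hölder bound. By (7) and Lemma 6 of the Appendix, $\|Wp_h\|^2\le C\|u_h\|^2_{(1/2)}\le C\log h^{-1}$. This proves (ii).

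Lemma 6 also gives (iii) for $\langle p_h,u_h\rangle$. The other two quantities differ from this one by $O(1)$. Indeed, $|\langle p_h,u-u_h\rangle|\le Ch^{-1}\cdot h$, and (i) gives

$$
|\langle N_\rho p_h-u_h,p_h\rangle|\le C\|p_h\|_{(-1)}\le C.\qquad\triangle
$$

By (A2), $a_q$ is bounded away from zero over $B'$. For small $\eta>0$, choose a smooth $\rho_-\ge0$ with $q-\eta\le\rho_-\le q$ on $Z'$, and put $\rho_+=\rho_-+\eta$. Lemma 3 applies to both functions, and

$$
|S_{\rho_\pm}-S_q|\le C_*\eta, \tag{9}
$$

where $C_*$ does not depend on $\eta$. The other constants may depend on $\eta$. Define

$$
V_h(\lambda)=\inf_{\psi\in\Psi_h}\int\psi^2\lambda .
$$

**Lemma 4.** *If $\delta_h\ge0$ and $\delta_h\to0$, then $V_h(\lambda_0+\delta_h)=(S_q+o(1))\log h^{-1}$. Moreover, for each small $\eta$ there is $\psi^\eta=\psi_0+\psi_1\in\Psi_h$ such that*

$$
\sup|\psi_0|\le Ch^{-1},\qquad\|\psi_1\|\le C,\qquad\int(\psi^\eta)^2(\lambda_0+\delta_h)\le(S_q+C_*\eta+o(1))\log h^{-1}. \tag{10}
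$$

**Proof.** Take $p_h$ corresponding to $\rho_-$. Put $\psi_0=(\rho_-/s)Wp_h$, with $\psi_0=0$ where $s=0$. This function vanishes outside $Z'$, and $\rho_-/s\le C$ on $Z'$. By Lemma 3, $\sup|\psi_0|\le Ch^{-1}$, $\|\psi_0\|^2\le C\log h^{-1}$, and

$$
\int\psi_0^2\lambda_0=\int_{s>0}\frac{\rho_-^2}{q}(Wp_h)^2\le\int\rho_-(Wp_h)^2=(S_{\rho_-}+o(1))\log h^{-1}.
$$

Also, $\langle\psi_0,sWf\rangle=\langle N_{\rho_-}p_h,f\rangle$. By Lemmas 3(i) and 1, there is $\psi_1$ with $\|\psi_1\|\le C$ and $\psi_0+\psi_1\in\Psi_h$. This proves (10).

Now take $p_h$ corresponding to $\rho_+$. For any $\psi\in\Psi_h$, the Cauchy–Bunyakovskii inequality gives

$$
\langle u_h,p_h\rangle^2=\langle\psi,sWp_h\rangle^2\le\int\psi^2\lambda_0\int q\,(Wp_h)^2\le\int\psi^2\lambda_0\int\rho_+(Wp_h)^2 .
$$

Hence $V_h(\lambda_0)\ge(S_{\rho_+}+o(1))\log h^{-1}$; this is trivial if $S_{\rho_+}=0$. It remains to use (9) and let $\eta\to0$. △

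**Proof of Theorem 1.** The pilot sample and the points $z_i$ form independent Poisson processes. Given the pilot sample, $\widehat T$ has mean $\langle u_h,f\rangle$ and variance $\int\widehat\psi^2\lambda_f/n'$. By Lemma 2, the squared bias is $O(n^{-1})$.

Let $\|f-f_0\|_\beta\le\varepsilon$, and put $\varepsilon'=\varepsilon/\inf_Bf_0<1/2$. Then $|\lambda_f-\lambda_0|\le\varepsilon'\lambda_0$. There are $O(n^{1/4})$ cells, and $\operatorname{Var}\bar\lambda\le Cn^{-3/4}\log n$ on each of them. By the Chebyshev inequality, the event

$$
G=\{\sup|\bar\lambda-\mathbf E_f\bar\lambda|\le n^{-1/8}\}
$$

has probability $1-O(n^{-1/4}\log n)$. Since $\lambda_0$ is Hölder continuous, on $G$ we have, for large $n$,

$$
(1-\varepsilon')\lambda_0\le\widehat\lambda\le(1+\varepsilon')(\lambda_0+2\alpha). \tag{11}
$$

Outside $G$, the bounds $\alpha\le\widehat\lambda\le2\log n$ and Lemmas 1 and 6 give

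$$
\int\widehat\psi^2\lambda_f\le C\log^2n\,\|u_h\|^2_{(1/2)}\le C\log^3n .
$$

Therefore,

$$
\mathbf E_f[\widehat T-T(f)]^2\le\frac{(1+\varepsilon')^2}{1-\varepsilon'}\,\frac{V_h(\lambda_0+2\alpha)}{n'}+\frac Cn, \tag{12}
$$

and Lemma 4 proves the risk bound.

Let $f=f_0$, so that (11) holds with $\varepsilon'=0$. On $G$, Lemma 4 gives $\int\widehat\psi^2\widehat\lambda=(\sigma^2(u)+o(1))\log n$. Since $\widehat\psi$ is the element of minimal norm in an affine space, on $G$ we also have

$$
\int(\psi^\eta-\widehat\psi)^2\lambda_0\le\int(\psi^\eta)^2\widehat\lambda-\int\widehat\psi^2\widehat\lambda\le(C_*\eta+o(1))\log n .
$$

Thus, up to $o_P(1)$ and a term of variance at most $C_*\eta+o(1)$, the normalized error equals the centered sum of the variables $\sqrt{n/\log n}\,\psi_0(z_i)/n'$. The variance of this sum is within $C_*\eta+o(1)$ of $\sigma^2(u)$. Since $h^{-1}\le\sqrt n$, its terms are $O(\log^{-1/2}n)$ by (10). The central limit theorem for Poisson sums applies, and letting $\eta\to0$ completes the proof. △

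## 4. LOWER BOUNDS

As in [5, 7], we use the van Trees inequality [18]. Let $\varpi$ be a Lipschitz prior density with compact support for a vector parameter $\vartheta$. Let $I_j(\vartheta)$ be the Fisher information for the coordinate $\vartheta_j$. Then

$$
\mathbf E(\widetilde\vartheta_j-\vartheta_j)^2\ge\Big(\mathbf EI_j(\vartheta)+\int\frac{(\partial_j\varpi)^2}{\varpi}\Big)^{-1}. \tag{13}
$$

Our families have the form $f=f_0+\sum_j\vartheta_jp_j$, with bounded $p_j$ and $\|f-f_0\|_\beta\le\varepsilon$. They are regular, and

$$
I_j(\vartheta)=n\int\frac{s\,(Wp_j)^2}{b+Wf}\le\frac n{1-\varepsilon'}\int q\,(Wp_j)^2. \tag{14}
$$

**Lemma 5.** *For any bounded $u$ and any smooth $p\neq0$ supported in $B'$,*

$$
r_n(\varepsilon)\ge\frac{\langle p,u\rangle^2}{n(1-\varepsilon')^{-1}\int q\,(Wp)^2+\pi^2\varepsilon^{-2}\|p\|_\beta^2}.
$$

**Proof.** Put $\tau=\varepsilon/\|p\|_\beta$. Apply (13) and (14) to $f_0+\vartheta p$ with the prior density $\tau^{-1}\cos^2(\pi\vartheta/2\tau)$ on $[-\tau,\tau]$. Its information is $\pi^2/\tau^2$. △

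**Proof of Theorem 2.** The upper bound is Theorem 1, so we may assume that $\sigma(u)>0$. In Lemma 5, take $p=p_h$ corresponding to $\rho_+$, with $h=n^{-1/(2\beta+2)}$. By Lemma 3(ii), $\|p\|_\beta^2\le Cn$. Hence Lemma 3(iii) gives

$$
n\,r_n(\varepsilon)\ge(1-\varepsilon')(S_{\rho_+}+o(1))\log h^{-1}.
$$

Let $\eta\to0$ and then $\varepsilon\to0$. △

**Proof of Theorem 3.** Let $\widehat u$ be the unitary Fourier transform of $u=\mathbf 1_A$, and write $\Delta_eu=u(\cdot+e)-u$. Since $u$ is an indicator, $\|\Delta_eu\|^2=\|\Delta_eu\|_{\mathbf L_1}$. Put

$$
E_h=\int|\xi|\exp(-h^2|\xi|^2)\,|\widehat u(\xi)|^2d\xi,\qquad p=\chi\,|D|\exp(-h^2|D|^2)\,u .
$$

Then $\langle p,u\rangle=E_h$, and $\|Wp\|^2\le CE_h$ by (7). The kernel of $|D|\exp(-|D|^2)$ and all its derivatives are integrable, so $\|p\|_\beta\le Ch^{-1-\beta}$. Lemma 5 gives

$$
r_n(\varepsilon)\ge\frac{cE_h^2}{nE_h+h^{-2\beta-2}}. \tag{15}
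$$

(a) Suppose that $r_n(\varepsilon)=O(n^{-1}\log n)$. Take $h=n^{-1/(2\beta+2)}$ in (15). Since $E_h$ is monotone in $h$, we get $E_h\le C\log h^{-1}$ for all small $h$. For every unit vector $e$, it follows that

$$
\int_h^1\|\Delta_{te}u\|^2\frac{dt}{t^2}\le C\int\min(|\xi|,h^{-1})\,|\widehat u|^2d\xi\le C\sum_{j\ge0}2^{-j}E_{2^{-j}h}\le C\log h^{-1}.
$$

Hence $\liminf_{t\to0}t^{-1}\|\Delta_{te}u\|_{\mathbf L_1}<\infty$. Every directional derivative of $u$ is therefore a finite measure, i.e., $A$ has finite perimeter. (This characterization of finite perimeter is due to Hernández [19].)

Conversely, let $A$ have finite perimeter. Then (12) gives $r_n(\varepsilon)=O(n^{-1}\log n)$. The isoperimetric inequality gives $\sigma(u)>0$, so Theorem 2 excludes the order $o(n^{-1}\log n)$.

(b) Averaging $\|\Delta_eu\|^2$ over $|e|\le h$ gives $\int_{|\xi|>1/h}|\widehat u|^2\le Ch^\gamma$. Consequently, $\|u_h\|^2_{(1/2)}\le Ch^{\gamma-1}$. In (3), replace $\widehat\psi$ by the function given by Lemma 1 for $v=u_h$. By Lemma 2,

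$$
r_n(\varepsilon)\le C(h^{2\beta+2\gamma}+n^{-1}h^{\gamma-1}).
$$

On the other hand,

$$
ct^\gamma\le\sup_{|e|\le t}\|\Delta_eu\|^2\le C\int\min(t|\xi|,1)\,|\widehat u|^2d\xi\le CtE_h+Ch^\gamma .
$$

Taking $t$ to be a large fixed multiple of $h$, we get $E_h\ge ch^{\gamma-1}$. Now put $h=n^{-1/(2\beta+\gamma+1)}$ in the upper bound and in (15). △

**Proof of Theorem 4.** By the coarea formula, the claimed constant is $\int_{t_0}^{t_1}\sigma^2(\mathbf 1_{A_t})\,dt$. Choose $B'$ containing $A_{t_1}$ in its interior. The perimeters of the sets $A_t$ are bounded. Hence the constant in (12) is uniform in $t$, and so is the bound $V_h(\lambda_0+2\alpha)\le C\log n$ given by Lemmas 1 and 6. Integrating (12) and using Lemma 4 with dominated convergence, we obtain the upper bound.

For the lower bound, take $\rho=\rho_+$ and $\nu=\nabla\ell/|\nabla\ell|$. Define the smooth functions

$$
\Lambda(t)=\int_{\ell=t}\frac{d\mathcal H}{a_\rho(x,\nu)},\qquad\kappa(x)=\frac{|\nabla\ell(x)|}{a_\rho(x,\nu)\,\Lambda(\ell(x))}.
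$$

Fix finitely many disjoint segments $U_i\subset(t_0,t_1)$ and numbers $0<d_i<|U_i|$. Choose smooth $\zeta_i$ supported in $U_i$ with $\sum_{m\in\mathbb Z}\zeta_i^2(t+md_i)=1$. Put $M=(n/\log^4n)^{1/(2\beta+2)}$. The functions

$$
\sqrt{2/d_i}\,\zeta_i(t)\cos\mu t,\qquad\sqrt{2/d_i}\,\zeta_i(t)\sin\mu t,\qquad\mu=2\pi m/d_i,\quad\log n\le m\le M,
$$

with integer $m$, are orthonormal. Denote them by $e_j$ and their frequencies by $\mu_j$, and put $p_j=\kappa\,e_j'(\ell)$. The coarea formula gives $\int_{A_t}p_j=e_j(t)$. For $f=f_0+\sum_j\vartheta_jp_j$, the Bessel inequality therefore bounds the loss from below by $\sum_j(\widetilde\vartheta_j-\vartheta_j)^2$ for suitable estimators $\widetilde\vartheta_j$.

Let $v$ be smooth and supported in $\{t_0<\ell<t_1\}$. The asymptotic expansion of a pseudodifferential operator applied to an oscillating function [17], together with (5), gives

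$$
N_\rho\big(v\exp(i\mu\ell)\big)=\frac{2\pi a_\rho(x,\nu)}{\mu|\nabla\ell|}\,v\exp(i\mu\ell)+O(\mu^{-2})
$$

uniformly on $B$. Since $\int_{\ell=t}a_\rho\kappa^2|\nabla\ell|^{-2}d\mathcal H=1/\Lambda(t)$, for $e_j$ supported in $U_i$ we obtain

$$
\int q\,(Wp_j)^2\le\langle N_\rho p_j,p_j\rangle\le\frac{2\pi\mu_j}{\min_{U_i}\Lambda}+C. \tag{16}
$$

It remains to choose the prior. Let $\phi$ be the joint density of independent variables $\vartheta_j\sim\mathcal N(0,\log n/(n\mu_j))$, and put $p_\vartheta=\sum_j\vartheta_jp_j$. A centered Gaussian trigonometric polynomial of degree at most $M$ and pointwise variance at most $V$ has supremum $O_P(\sqrt{V\log M})$. Indeed, by Bernstein's inequality it suffices to consider $CM$ points. Hence, under $\phi$,

$$
\sup|\nabla^mp_\vartheta|=O_P(M^{m+1}n^{-1/2}\log n)\qquad\text{for every } m\ge0 .
$$

By interpolation, $\|p_\vartheta\|_\beta=O_P(1/\log n)$.

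Take $\varpi$ proportional to $Q^2\phi$, where

$$
Q(\vartheta)=\min\{1,(2-2\|p_\vartheta\|_\beta/\varepsilon)_+\}.
$$

This prior is supported in the required neighborhood, and its normalizing constant tends to 1. Since $|\partial_jQ|\le2\|p_j\|_\beta/\varepsilon\le C\mu_j^{\beta+1}$, we have, uniformly in $j$,

$$
\int\frac{(\partial_j\varpi)^2}{\varpi}\le C\Big(\mu_j^{2\beta+2}+\frac{n\mu_j}{\log n}\Big)=o(n\mu_j).
$$

The sum of $1/\mu_j$ over the functions supported in $U_i$ is $(1+o(1))\pi^{-1}d_i\log M$. By (13), (14), and (16), the Bayes risk is at least

$$
(1-\varepsilon'+o(1))\,\frac{\log M}{2\pi^2n}\sum_id_i\min_{U_i}\Lambda .
$$

The last sum can be made arbitrarily close to $\int_{t_0}^{t_1}\Lambda\,dt$, and $\log M\sim\log n/(2\beta+2)$. Letting $\eta\to0$ and $\varepsilon\to0$ completes the proof. △

## APPENDIX

Here we evaluate the quadratic form that produces the perimeter. Figalli and Jerison [20] related the logarithmic growth of $\|u_h\|_{(1/2)}^2$ to the perimeter. Its exact limit for functions of bounded variation is found in [19, 21]. We need a version with variable, direction-dependent coefficients.

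**Lemma 6.** *Let $u$ be as in Theorem* 1, *and let the functions $u_h$ be supported in $B$ and satisfy* (8). *Then $\|u_h\|_{(1/2)}^2\le C\log h^{-1}$, where $C$ depends only on $\sup|u|$, the variation of $u$, and the constants in* (8).

*If $P$ is a classical pseudodifferential operator of order* 1 *whose principal symbol $p(x,\xi)$ is real and even in $\xi$, then*

$$
\lim_{h\to0}\frac{\operatorname{Re}\langle Pu_h,u_h\rangle}{\log h^{-1}}=\frac1\pi\int_{J_u}[u]^2\,p(x,\nu)\,d\mathcal H. \tag{17}
$$

**Proof.** Let $v$ be a bounded function of bounded variation with compact support, and let $|e|=1$. Then

$$
\|\Delta_{te}v\|^2\le Ct,\qquad\lim_{t\to0}t^{-1}\|\Delta_{te}v\|^2=\int_{J_v}[v]^2|e\cdot\nu|\,d\mathcal H. \tag{18}
$$

Indeed, in dimension one,

$$
t^{-1}\|\Delta_tv\|^2=\iint(1-|x-x'|/t)_+\,dv(x)\,dv(x').
$$

This tends to the sum of the squared jumps. The left-hand side is at most $2\sup|v|$ times the variation of $v$.

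In dimension $d$, we use the slicing theorems [15, Section 3.11]. The restrictions of $v$ to almost all lines parallel to $e$ have bounded variation, and this variation is integrable over the lines. Their jumps are exactly those of $v$ at the points of $J_v$. Dominated convergence and the area formula give (18).

First consider $P=\zeta\,m(D)\,\zeta$, where $\zeta\in C_0^\infty$ is real and

$$
m(\xi)=\int_{|e|=1}Y(e)\,|e\cdot\xi|\,de
$$

for an even real spherical harmonic $Y$. Up to an operator bounded in $\mathbf L_2$, this is a classical operator with principal symbol $\zeta^2m$. Since $\int_0^\infty|\exp(ita)-1|^2t^{-2}dt=\pi|a|$, we have

$$
\langle Pu_h,u_h\rangle=\frac1\pi\int_{|e|=1}Y(e)\int_0^\infty\|\Delta_{te}(\zeta u_h)\|^2\,\frac{dt}{t^2}\,de .
$$

By (8), $\|\nabla(\zeta u_h)\|^2\le C/h$ and $\|u_h-u\|^2\le Ch$. Hence the ranges $t\le h$ and $t\ge1$ contribute $O(1)$. For $h\le t\le1$,

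$$
\big|\,\|\Delta_{te}(\zeta u_h)\|^2-\|\Delta_{te}(\zeta u)\|^2\big|\le C\sqrt{th},
$$

so replacing $u_h$ by $u$ in this range also changes the integral by $O(1)$. Now (18) with $v=\zeta u$ proves (17) for such $P$. Taking $Y=1$, and $\zeta=1$ on $B$, gives the bound on $\|u_h\|_{(1/2)}$.

On the unit sphere, $m$ is a nonzero multiple of $Y$, since the cosine transform has nonzero eigenvalues on even harmonics [22]. Therefore, linear combinations of the symbols $\zeta^2m$ are uniformly dense among the continuous functions on $B\times\{|\xi|=1\}$ that are even in $\xi$.

Let $P_1$ be such a combination, with principal symbol within $\delta$ of $p$ on this set. Applying (6) to $2\delta(1+|D|^2)^{1/2}\pm(P-P_1)$, we get

$$
|\operatorname{Re}\langle(P-P_1)u_h,u_h\rangle|\le2\delta\|u_h\|^2_{(1/2)}+C_\delta\|u_h\|^2\le C\delta\log h^{-1}+O(1).
$$

Since $\delta$ is arbitrary, (17) follows. △

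To verify Remark 2, put $p=|D|u_h/(2\pi\omega)$. Then $W^*Wp=u_h$, so filtered backprojection is unbiased for $\langle u_h,f_0\rangle$. Its variance is $n^{-1}\int_Zq^{-1}(Wp)^2$. We have $|(1-\chi)p|\le C(1+|x|)^{-d-1}$, so $p$ may be replaced by $\chi p$ without changing the leading term. Approximate $1/q$ uniformly by a smooth function $\rho$, and apply Lemma 6 to $(2\pi\omega)^{-2}|D|\chi N_\rho\chi|D|$. By (5), its principal symbol is $\chi^2|\xi|a_\rho/(2\pi\omega^2)$, which gives the stated constant.
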